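# The optimal error exponent for quantized harmonic frame expansions

Claude

*Autonomous unpublished manuscript*

***Abstract*— A vector in $\mathbb R^d$, $d$ even, is expanded in the harmonic frame of size $N$, quantized optimally with a $2K$-level midrise alphabet of step size $\delta$, and reconstructed with the canonical dual frame. We find the largest exponential rate of error decay that holds for all large $N$. If $K\ge10$ and the signals fill a ball of radius less than $(K-19/2)\delta$, then the worst case error $\mathcal E_N$ satisfies**
$$\liminf_{N\to\infty}\frac dN\log\frac1{\mathcal E_N}=\frac{e^{-\gamma}}2=0.2807\ldots,$$
**where $\gamma$ is Euler's constant. This rate is about $0.405$ bits per coefficient, and no fixed midrise alphabet, however large, exceeds it. For large prime $N$, in contrast, the error attains the entropy bound up to a bounded number of bits per coefficient when the signals use at most half the range of a sufficiently large alphabet. These results follow from upper and lower error bounds for sufficiently redundant cyclic frames in terms of cyclotomic resultants. The upper bounds are existence theorems and do not give an efficient quantizer.**

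***Index Terms*— Quantization, finite frames, roots of unity, lattice covering.**

## I. Introduction

If $F=\{e_n\}_{n=1}^N$ is a normalized tight frame for $\mathbb R^d$, then each signal $x$ equals $\frac dN\sum x_ne_n$, where $x_n=\langle x,e_n\rangle$. A quantizer replaces the coefficients $x_n$ by elements $q_n$ of the midrise alphabet
$$\mathcal A_K^\delta=\{\pm\delta/2,\ \pm3\delta/2,\ \dots,\ \pm(K-1/2)\delta\}.$$
Whatever algorithm is used, the reconstruction $\widetilde x=\frac dN\sum q_ne_n$ belongs to
$$\Gamma(F)=\Big\{\frac dN\sum_{n=1}^Nq_ne_n:\ q_n\in\mathcal A_K^\delta\Big\}.$$
The best accuracy available on the Euclidean ball of radius $r$ is therefore
$$\mathcal E(F)=\max_{\|x\|\le r}\operatorname{dist}(x,\Gamma(F)).\tag{1}$$
Comparing volumes gives the *entropy bound*
$$\mathcal E(F)\ge r\,(2K)^{-N/d}.\tag{2}$$
This paper studies (1) for the harmonic frames $H_N^d$, which for $d=2$ are the $N$th roots of unity. We write $\mathcal E_N=\mathcal E(H_N^d)$.

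### A. Harmonic frames and known error bounds

Benedetto, Powell, and Yılmaz [1] proved that first order Sigma-Delta ($\Sigma\Delta$) quantization of harmonic frames has error $O(1/N)$. They found that the error depends on the parity of $N$, and they drew attention to the sets $\Gamma(F)$. Further polynomial rates for $\Sigma\Delta$ quantization on the circle appear in [2].

Faster rates have been obtained by changing the reconstruction. Alternative dual frames give higher polynomial orders [3], [4], and root-exponential accuracy [5]. The beta duals of Chou and Güntürk [6] come arbitrarily close to the exponent in (2) for Gaussian frames and harmonic semicircle frames. These results do not estimate (1), where the reconstruction vectors are prescribed. In [6], that question is called the *synthesis problem* and is described as open in general. Games [7] studied a related approximation problem for the eighth and sixteenth roots of unity.

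### B. Redundancy and resolution

The entropy bound suggests that doubling the alphabet should gain a factor $2^{-N/d}$ in relative accuracy. However, roots of unity satisfy integer linear relations, so different quantized sequences can give the same point. When $N$ has many small prime factors, these relations limit the exponent no matter how large the fixed alphabet is. The limit turns out to be the constant
$$\kappa=\tfrac12e^{-\gamma}.$$
The harder half of the paper shows that no frame size does worse.

### C. Overview of the paper and main results

Section II defines cyclic frames and the heights of their rational subspaces.

Section III gives lower bounds. For even $d$, every $K\ge1$, and every $\varepsilon>0$, we show that $\mathcal E_N\ge r\,e^{-(\kappa+\varepsilon)N/d}$ along an arithmetic progression of frame sizes.

Section IV proves a covering theorem for lattices with symmetries. Section V applies it to bound (1) from above for cyclic frames whose redundancy exceeds an absolute constant $C_0$.

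Section VI contains the main results. If $d$ is even, $N\ge C_0d$, and $\max|x_n|<(K-19/2)\delta$, then some quantized expansion satisfies
$$\|x-\widetilde x\|\le10\,\delta\sqrt d\,e^{-\kappa N/d}.$$
This gives the formula in the abstract. Under the hypotheses stated there, we also show that the corresponding upper limit is strictly larger than $\kappa$. Finally, for $K\ge10$, the least exponential growth rate of $|\Gamma(H_N^2)|$ is exactly $\kappa$.

For $K\le9$, and in particular for one bit, we prove only the lower bound on the error.

## II. Background

### A. Cyclic frames

Let $Lx=(x_n)_{n=1}^N$ be the analysis operator of a normalized tight frame, and let $W=L\mathbb R^d$. Write $P_V$ for the orthogonal projection onto a subspace $V$. The map $\sqrt{d/N}\,L$ is an isometry onto $W$, and $L\widetilde x=P_Wq$. Hence
$$\|x-\widetilde x\|=\sqrt{d/N}\,\|P_W(Lx-q)\|.\tag{3}$$

**Definition II.1.** *A normalized tight frame is* cyclic *if $W$ is invariant under the cyclic shift of $\mathbb R^N$.*

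For even $d<N$, the harmonic frame $H_N^d$ consists of the vectors
$$e_n=\sqrt{2/d}\,\big(\cos(2\pi jn/N),\ \sin(2\pi jn/N)\big)_{j=1}^{d/2}.$$
It is cyclic, and $W$ has the frequencies $\pm1,\dots,\pm d/2$. Harmonic frames in odd dimension have a constant coordinate. That coordinate of $\widetilde x$ takes at most $2KN$ values, so exponential accuracy is impossible for them.

Projections onto shift invariant subspaces are Fourier multipliers. They therefore commute, and each has constant diagonal.

### B. Rational subspaces and heights

Let $\varphi$ denote Euler's function. The letter $p$ always denotes a prime.

**Definition II.2.** *For a set $S$ of divisors of $N$, let $V_S\subseteq\mathbb R^N$ consist of the vectors whose discrete Fourier transform is supported on $\{k:\gcd(k,N)\in S\}$. Given a cyclic frame, put*
$$m(S)=\dim V_S=\sum_{g\in S}\varphi(N/g),\qquad d(S)=\dim(W\cap V_S).$$
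*The* height *$H(S)\ge1$ is the covolume of $V_S\cap\mathbb Z^N$ in $V_S$.*

Since cyclotomic polynomials are irreducible, the $V_S$ are exactly the shift invariant subspaces spanned by integer vectors. The lattice $P_{V_S}\mathbb Z^N$ is dual to $V_S\cap\mathbb Z^N$, so its covolume is $1/H(S)$.

Let $\partial_pS$ be the set of pairs $(g,g')$ of divisors of $N$ such that $g'/g$ is a positive power of $p$ and exactly one of $g,g'$ lies in $S$.

**Lemma II.3.** *We have*
$$2\log H(S)=\sum_p\log p\sum_{(g,g')\in\partial_pS}\varphi(N/g').$$

*Proof:* Identify $\mathbb Z^N$ with $\mathbb Z[X]/(X^N-1)$. Let $f$ be the product of the cyclotomic polynomials $\Phi_{N/g}$, $g\in S$, and let $h=(X^N-1)/f$. The integer points of $V_S$ and $V_S^\perp$ are the ideals $(h)$ and $(f)$. Thus
$$H(S)^2=[P_{V_S}\mathbb Z^N:V_S\cap\mathbb Z^N]=|\mathbb Z[X]/(f,h)|=|\operatorname{Res}(f,h)|.$$
For $a>b$, the number $|\operatorname{Res}(\Phi_a,\Phi_b)|$ is $p^{\varphi(b)}$ if $a/b$ is a power of $p$, and is $1$ otherwise [8]. The resultant is multiplicative, and the formula follows. ∎

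## III. Lower bounds

**Theorem III.1.** *Let $F$ be a cyclic frame and let $d(S)>0$. Then $P_{V_S}(\mathcal A_K^\delta)^N$ has at most*
$$\mathcal N(S)=H(S)\Big(5K\sqrt{N/m(S)}\Big)^{m(S)}$$
*elements, and $\mathcal E(F)\ge r\,\mathcal N(S)^{-1/d(S)}$.*

*Proof:* Write $V=V_S$ and $m=m(S)$. The set $P_V[-\frac12,\frac12]^N$ contains a fundamental domain of $P_V\mathbb Z^N$, which has volume $1/H(S)$. The translates of this domain by the distinct points $P_Vq/\delta$ are disjoint and lie in the ball of radius $K\sqrt N$. That ball has volume at most $(2\pi eK^2N/m)^{m/2}$, which proves the first claim.

The vector $P_{W\cap V}q$ is determined by $P_Vq$. Identify $\mathbb R^d$ with $W$ and project onto $W\cap V$. A ball of radius $r$ and dimension $d(S)$ is then covered by at most $\mathcal N(S)$ balls of radius $\mathcal E(F)$. Compare volumes. ∎

**Theorem III.2.** *Let $d$ be even, $K\ge1$, and $\varepsilon>0$. There is an integer $M$ such that*
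$$\mathcal E_N\ge r\,e^{-(\kappa+\varepsilon)N/d}\qquad\text{for every multiple }N\text{ of }M.$$

*Proof:* Put $g=d/2$ and $M=k!$, where $k>d$. For $M\mid N$, let $S=\{h\mid N:\gcd(h,M)=g\}$. Of the frequencies of $W$, only $\pm g$ belong to $V_S$, so $d(S)=2$.

Split $\mathbb Z/N\mathbb Z$ into the cosets of its subgroup of order $M$. This writes $V_S\cap\mathbb Z^N$ as an orthogonal sum of $N/M$ copies of $V_{\{g\}}\cap\mathbb Z^M$. Lemma II.3 and the identity $\sum_{i<a}\varphi(p^i)=\varphi(p^a)/(p-1)$ give
$$\frac{m(S)}N=\frac1g\prod_{p\le k}\Big(1-\frac1p\Big),\qquad 2\log H(S)=m(S)\Big(\log g+\sum_{p\le k}\frac{\log p}{p-1}\Big).$$
By Mertens' theorems, the product is asymptotic to $e^{-\gamma}/\log k$ and the sum to $\log k$. Therefore
$$\frac1N\log\mathcal N(S)\longrightarrow\frac{\kappa}{g}\qquad(k\to\infty),\tag{4}$$
uniformly in $N$. Apply Theorem III.1 with $k$ large. ∎

**Example III.3 (Six and seven roots of unity).** *Let $K=1$. The set $\Gamma(H_7^2)$, which is pictured in [1], has $127$ points. The set $\Gamma(H_6^2)$ has only $19$. Consequently $|\Gamma(H_N^2)|\le19^{N/6}$ whenever $6\mid N$, which allows about $0.71$ bits per coefficient. Using more prime factors lowers this bound towards $\kappa/\log2\approx0.405$.*

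## IV. A covering theorem for lattices with symmetries

To reverse Theorem III.1, we must show that the subspaces $V_S$ are the only obstructions to accurate quantization. The next theorem is the tool for this.

**Theorem IV.1.** *Let $\Lambda$ be a lattice in a real vector space $U$ of dimension $n\ge1$, and let $\mathcal C\subset U$ be compact and convex with $0$ in its interior. Let $G$ be a group of linear maps preserving $\Lambda$ and $\mathcal C$. Suppose that only finitely many $G$-invariant subspaces are spanned by lattice vectors. Then one of them, $E$, has the following properties, where $\pi:U\to U/E$ is the quotient map and $m=\dim U/E$.*

*(a) $\Lambda+\mathcal C$ contains a translate of $E$.*

*(b) If $m>0$, then $\operatorname{vol}(\pi\mathcal C)\le(en/m)^m\operatorname{covol}(\pi\Lambda)$.*

This is a subspace flatness statement of the kind introduced by Kannan and Lovász [9]; see also [10] and the recent preprint [11]. No priority is claimed for such estimates in the absence of symmetry. The usual subspace flatness inequality loses a factor that grows with $n$, which would force $K$ to grow with $N$. We therefore prove the form we need.

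The method comes from complex geometry. The functional (6) below is a finite dimensional version of the one minimized in [12], [13], and its convexity rests on a summation formula, as in [14]. Translations are used to produce subgroups in [15]. Producing a holomorphic function from an isolated singularity is the method used in [16], and counting leading exponents is due to Okounkov [17]. Appendix I defines the valuations $v$ and their log discrepancies $A(v)$, and states the facts (A1)–(A5) that we use.

### A. An extremal filtration

Take $\Lambda=\mathbb Z^n$. Let $T=(\mathbb C^*)^n$, with identity $\mathbf 1$. Let $\mathcal R_k$ be the space of Laurent polynomials with exponents in $k\mathcal C$, so that
$$D_k:=\dim\mathcal R_k\sim k^n\operatorname{vol}\mathcal C.$$
Up to a monomial factor, an element of $\mathcal R_k$ is a polynomial of degree at most $Ck$, for some $C\ge1$ independent of $k$. By (A2),
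$$v(s)\le Ck\,A(v)\qquad\text{for }0\ne s\in\mathcal R_k.\tag{5}$$

A basis $s=(s_i)$ of $\mathcal R_k$ and weights $\lambda_i\ge0$ define a *filtration* $\mathcal F$, namely the family of subspaces $\mathcal F^\tau=\operatorname{span}\{s_i:\lambda_i\ge\tau\}$. We call such a basis *adapted* to $\mathcal F$. Any two filtrations have a common adapted basis, by the Bruhat decomposition.

For $x\in T$, define
$$\mu_x(s,\lambda)=\inf\{A(v):\ v\text{ is a valuation at }x,\ v(s_i)\ge\lambda_i\text{ for all }i\}.$$
This depends only on $\mathcal F$, and we also write it as $\mu_x(\mathcal F)$. It is homogeneous in $\lambda$, and it is convex in $\lambda$ by (A3). Put
$$\Psi_x(\mathcal F)=\mu_x(\mathcal F)+\log\sum_ie^{-\lambda_i/k}.\tag{6}$$

**Lemma IV.2.** *The functional $\Psi_x$ has exactly one minimizer $\mathcal F$. For any basis adapted to $\mathcal F$, the numbers $w_i=e^{-\lambda_i/k}\big/\big(k\sum_je^{-\lambda_j/k}\big)$ satisfy*
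$$\sum_iw_i\lambda_i=\mu_x(\mathcal F),\qquad\sum_iw_i\,v(s_i)\le A(v)\quad\text{for all }v\text{ at }x.\tag{7}$$

*Proof:* If $\mu_x$ is finite and $s_i(x)\ne0$, then $\lambda_i=0$. There is such an $i$ because $1\in\mathcal R_k$. Together with (5), this gives $\Psi_x\ge\mu_x\ge\max\lambda_i/(Ck)$. Adapted bases can be chosen orthonormal for a fixed inner product. Compactness and (A4) now give a minimizer.

Write two minimizers in a common adapted basis. Both terms of (6) are convex in $\lambda$, and the second is strictly convex except along constant vectors. The two weight vectors therefore differ by a constant. They vanish at a common index, so they are equal.

The gradient of the second term of (6) is $-w$. Minimality and convexity give
$$\mu_x(s,\lambda')\ge\mu_x(s,\lambda)+\langle w,\lambda'-\lambda\rangle\qquad\text{for all }\lambda'\ge0.$$
Taking $\lambda'=0$ and $\lambda'=2\lambda$ gives the equality in (7). Taking $\lambda'_i=v(s_i)$ then gives the inequality. ∎

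From now on, $\mathcal F$ is the minimizer at $\mathbf 1$ and $\mu=\mu_{\mathbf 1}(\mathcal F)$. The torus $T$ acts on $\mathcal R_k$ by translation, and the minimizer at $x$ is the translate of $\mathcal F$ by $x$. By uniqueness,
$$\mu_x(\mathcal F)\le\mu\quad\Longrightarrow\quad x\text{ stabilizes }\mathcal F.\tag{8}$$

The group $G$ acts on $T$ by automorphisms preserving $\mathcal R_k$, so it too fixes $\mathcal F$. Hence the identity component $Z$ of the stabilizer of $\mathcal F$ in $T$ is a $G$-invariant subtorus. Let $E$ be the span of the exponents of the monomials that are constant on $Z$. There are finitely many possible $E$, so one of them occurs for infinitely many $k$. We fix it and use only those $k$.

Choose a basis of $\mathbb Z^n$ in which $E=\{0\}\times\mathbb R^{n-m}$. Then $T=Z\times T'$, with coordinates $(z,t)$. Since $Z$ preserves $\mathcal F$, there is an adapted basis of the form
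$$s_i=z^{u_i}f_i(t).$$
By (A3), $\mu_{(z,t)}(\mathcal F)=\mu_t(f,\lambda)$, where the right side is computed on $T'$. The stabilizer meets $T'$ in a finite set, so (8) gives
$$\mu_t(f,\lambda)>\mu\qquad\text{for all }t\ne\mathbf 1\text{ near }\mathbf 1.\tag{9}$$
By (A3) we may also fix a valuation $v_*$ at $\mathbf 1\in T'$ with $A(v_*)=\mu$ and $v_*(f_i)\ge\lambda_i$ for all $i$. If $m=n$, then the $s_i$ are monomials, $\lambda=0$, and $v_*=0$.

### B. Proof of Theorem IV.1(a)

The claim is trivial if $m=n$. Otherwise $\lambda\ne0$, since all of $T$ fixes the trivial filtration. For $0<\epsilon<1$, define plurisubharmonic functions on $T'$ by
$$\psi_0=\sum_iw_i\log|f_i|^2,\qquad\psi_1=\mu\max_{\lambda_i>0}\frac{\log|f_i|^2}{\lambda_i},\qquad\psi=(1-\epsilon)\psi_0+\epsilon\psi_1.$$
By (7), $v_*(\psi)\ge\mu=A(v_*)$. Thus $e^{-\psi}$ is not integrable near $\mathbf 1$, by (A1).

Also by (7), $v(\psi_0)\le A(v)$ for all $v$ at $\mathbf 1$. On a log resolution of $\prod f_i$, this is a condition on finitely many divisors. Their images in $T'$ are closed, so the condition persists at nearby points. By (9), $v(\psi_1)<A(v)$ for nonzero $v$ at nearby points $t\ne\mathbf 1$. Hence $e^{-\psi}$ is locally integrable on a punctured neighborhood of $\mathbf 1$.

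Let $\eta=(\log|t_j|)_j$, fix $\tau\in\mathbb R^{n-m}$, and put
$$\psi'=\psi+2\epsilon\sqrt{1+\|\eta\|^2}+2\langle\tau,\eta\rangle.$$
Let $\chi$ be a smooth cutoff that is supported in the neighborhood and equals $1$ near $\mathbf 1$. By (A5), there is a function $g$ with $\bar\partial g=\bar\partial\chi$ and $\int|g|^2e^{-\psi'}<\infty$. It is holomorphic near $\mathbf 1$, and the nonintegrability of $e^{-\psi}$ forces $g(\mathbf 1)=0$. Thus $h=\chi-g$ is a nonzero holomorphic function on $T'$.

Put $\bar u=\sum w_iu_i$ and $Q=\{a:(\bar u,a)\in\mathcal C\}$. If $a_i$ is any exponent of $f_i$, then $\sum w_i(u_i,a_i)\in\mathcal C$, because $\sum w_i=1/k$. Hence $\psi_0\le2\max_{a\in Q}\langle a,\eta\rangle+O(1)$. Since $\psi_1$ has at most linear growth in $\eta$,
$$\psi'\le2\max_{a\in Q+\tau}\langle a,\eta\rangle+2C'\epsilon\|\eta\|+O(1),$$
where $C'$ does not depend on $\epsilon$.

The function $h$ is therefore square integrable against the weight given by the right side. By Parseval's identity, so is each monomial $t^a$ in its Laurent series. This is possible only if $\operatorname{dist}(a,Q+\tau)\le C'\epsilon$. Letting $\epsilon\to0$ shows that $Q+\tau$ contains an integer point. Since $\tau$ was arbitrary, $(\bar u,0)+E\subseteq\mathbb Z^n+\mathcal C$. ∎

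### C. Proof of Theorem IV.1(b)

Let $m>0$. Let $y$ and $\xi$ be the local coordinates and weights that define $v_*$. Expand Laurent polynomials on $T$ in the monomials $(z-1)^\beta y^\alpha$. Let $v_\epsilon$ give such a monomial the weight $\langle\xi,\alpha\rangle+\epsilon|\beta|$, so that $A(v_\epsilon)=\mu+\epsilon m$.

The filtration by $v_0$ contains $\mathcal F$ level by level, and its value of $\mu_{\mathbf 1}$ is at most $\mu$. By Lemma IV.2, it equals $\mathcal F$.

Order the pairs $(\beta,\alpha)$ first by $\langle\xi,\alpha\rangle$, then by $|\beta|$, and then lexicographically. The *leading exponent* of $s\neq 0$ is the least pair occurring in its expansion. Let $\Delta_l$ be the set of leading exponents of $\mathcal R_l$. Then $|\Delta_l|=D_l$ and $\Delta_l+\Delta_j\subseteq\Delta_{l+j}$. Put
$$\Sigma_l=\sum_{(\beta,\alpha)\in\Delta_l}e^{-\langle\xi,\alpha\rangle/k}.$$
Let $\mathbb E$ denote the average over $\Delta_k$ with these weights. Let $X(\alpha)^m$ be the number of $\beta$ with $(\beta,\alpha)\in\Delta_k$.

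We shall compare two estimates for the growth of $\Sigma_l$. Both use the Brunn–Minkowski inequality for unions of unit cubes: for finite nonempty $I,J\subset\mathbb Z^\ell$,
$$|I+J+\{0,1\}^\ell|^{1/\ell}\ge|I|^{1/\ell}+|J|^{1/\ell}.\tag{10}$$
Fix an integer $j_0$ with $[-1,1]^n\subseteq j_0\mathcal C$. Fix $\theta>0$, put $j=\lfloor\theta k\rfloor$, and let $k\to\infty$.

*Step 1: $\mathbb EX\le e(k+1/2)$.* A basis of $\mathcal R_k$ with distinct leading exponents is adapted to $\mathcal F$. For small $\epsilon$, the value of $v_\epsilon$ on each basis element is the weight of its leading exponent. Applying (7) to $v_\epsilon$ gives $\mathbb E|\beta|\le mk$.

For fixed $\alpha$, the cubes $\beta+[0,1]^m$ fill volume $X^m$ in the positive orthant. Among sets of that volume, the mean coordinate sum is least for a standard simplex. So the mean of $|\beta|+m/2$ is at least
$$\frac m{m+1}(m!)^{1/m}X\ge\frac{mX}e.$$
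Averaging over $\alpha$ proves the claim.

*Step 2: $\Sigma_k\ge cD_k$, with $c>0$ independent of $k$.* Comparison with the trivial filtration gives $e^{-\mu}\ge\Sigma_k/D_k$. Let $l=\lfloor k/(2C)\rfloor$. By (5), $v_0\le k\mu/2$ on $\mathcal R_l\setminus\{0\}$. Since $\Delta_l\subseteq\Delta_k$, we get $\Sigma_k\ge D_le^{-\mu/2}$. Thus $\Sigma_k/D_k\ge(D_l/D_k)^2$, which is bounded below.

*Step 3: $\Sigma_{k+j}\le((1+\theta)^n+o(1))\Sigma_k$.* Let $I_\tau$ be the ideal $\{s:v_0(s)\ge k\tau\}$. Apply (10) to the exponents of the lexicographically largest Laurent monomials of elements of $I_\tau\cap\mathcal R_k$, and to $(j-j_0)\mathcal C\cap\mathbb Z^n$. This gives
$$\dim(I_\tau\cap\mathcal R_{k+j})\ge\dim(I_\tau\cap\mathcal R_k)\big(1+(D_{j-j_0}/D_k)^{1/n}\big)^n.$$
Both the last factor and $D_{k+j}/D_k$ tend to $(1+\theta)^n$. Moreover,
$$\Sigma_l=\int_0^\infty\big(D_l-\dim(I_\tau\cap\mathcal R_l)\big)e^{-\tau}\,d\tau.$$
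Hence $\Sigma_{k+j}\le(1+\theta)^n\Sigma_k+o(D_k)$, and Step 2 gives the claim.

*Step 4: a lower bound for $\Sigma_{k+j}$.* Consider the local stratum on which $y_i=0$ for every $i$ with $\xi_i>0$. Centering $v_*$ at any point of this stratum shows that the image $t$ of that point satisfies $\mu_t(f,\lambda)\le\mu$. By (9), the stratum maps to $\mathbf 1$. Therefore $v_0(s(z,t)-s(z,\mathbf 1))>0$ for every $s$.

It follows that if $s(z,\mathbf 1)\not\equiv0$, then $s$ has the same leading exponent $(\beta,0)$ as $s(z,\mathbf 1)$. So the set $B_l=\{\beta:(\beta,0)\in\Delta_l\}$ has at least $|\pi(l\mathcal C\cap\mathbb Z^n)|$ elements. This number is $(1+o(1))(l\varrho)^m$, where $\varrho^m=\operatorname{vol}(\pi\mathcal C)$.

Products of distinct factors $z_i-1$ show that $\{0,1\}^m\subseteq B_{j_0}$. Applying (10) for each $\alpha$, and then Jensen's inequality and Step 1, we obtain
$$\frac{\Sigma_{k+j}}{\Sigma_k}\ge\mathbb E\Big(1+\frac{|B_{j-j_0}|^{1/m}}X\Big)^m\ge\Big(1+\frac{\theta\varrho}e\Big)^m-o(1).$$

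With Step 3, this yields $(1+\theta\varrho/e)^m\le(1+\theta)^n$. Letting $\theta\to0$ gives $\varrho\le en/m$. ∎

## V. Upper bounds for cyclic frames

Let $F$ be a cyclic frame and let $0<\rho\le1$. The quantization errors that we wish to allow form a multiple of the shift invariant convex body
$$\mathcal C_\rho=\{a\in[-1,1]^N:\ \|P_Wa\|\le\rho\sqrt N\}.$$

**Lemma V.1.** *There are absolute constants $c_1,C_1>0$ such that, for $V=V_S$ and $m=m(S)>0$,*
$$\Big(\frac{\operatorname{vol}(P_V\mathcal C_\rho)}{\rho^{d(S)}}\Big)^{1/m}\ge\begin{cases}c_1(N/m)^{1/4}&\text{always},\\[2pt]1.99\,(N/m)^{1/2}&\text{if }m\ge C_1d.\end{cases}$$

*Proof:* Let $Y'=P_{V+W}[-1,1]^N$ and $Y=Y'\cap V$. Both lie in the ball of radius $\sqrt N$, and
$$P_V\mathcal C_\rho\supseteq\{y\in Y:\ \|P_{W\cap V}y\|\le\rho\sqrt N\}.$$
The volume of the slice $\{y\in Y:P_{W\cap V}y=w\}$ is an even log-concave function of $w$. It does not decrease when $w$ is replaced by $\rho w$. Hence $\operatorname{vol}(P_V\mathcal C_\rho)\ge\rho^{d(S)}\operatorname{vol}Y$, and it remains to estimate $\operatorname{vol}Y$.

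Let $g$ be a standard Gaussian vector in $V$, and let $\sigma=(N/m)^{1/4}$. Each coordinate of $\sigma g$ has variance $\sigma^{-2}$. It lies in $[-1,1]$ with probability at least $e^{-C_2/\sigma^4}$, for an absolute constant $C_2$. By Šidák's inequality [18], a centered Gaussian vector lies in an intersection of symmetric slabs with at least the product of the separate probabilities. Since $Y\supseteq V\cap[-1,1]^N$, we obtain
$$\operatorname{vol}Y\ge(2\pi\sigma^2)^{m/2}e^{-C_2m}.$$
This is the first bound.

For the second, put $d'=d-d(S)$ and $m'=m+d'$. The zonotope $Y'$ has $N$ generators, each of squared length $m'/N$. The squares of their maximal minors sum to $1$, by the Cauchy–Binet formula. Each minor has modulus at most $(m'/N)^{m'/2}$, by Hadamard's inequality. Summing the moduli gives $\operatorname{vol}Y'\ge(4N/m')^{m'/2}$.

No slice of $Y'$ parallel to $V$ has larger volume than $Y$. So $\operatorname{vol}Y'\le(2\pi eN/d')^{d'/2}\operatorname{vol}Y$, where the factor is $1$ if $d'=0$. Therefore
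$$(\operatorname{vol}Y)^{1/m}\ge2\sqrt{\frac N{m'}}\Big(\frac{2d'}{\pi em'}\Big)^{d'/(2m)}.$$
The right side is $(2-o(1))\sqrt{N/m}$ as $d'/m\to0$. ∎

**Theorem V.2.** *There is an absolute constant $C_0$ with the following property. Let $F$ be a cyclic frame with $N\ge C_0d$, let $b\ge1$, and put*
$$\rho(b)=\max_{S:\ d(S)>0}\big(H(S)\,b^{m(S)}\big)^{-1/d(S)}.$$
*Then for each $x\in\mathbb R^d$ there is $q\in\delta(\mathbb Z+\frac12)^N$ such that*
$$\max_n|x_n-q_n|\le5.5\,b\,\delta,\qquad\|x-\widetilde x\|\le5.5\,b\,\delta\sqrt d\,\rho(b).$$

*Proof:* Let $\mathcal C=\mathcal C_{\rho(b)}$. By (3), it suffices to prove that $\mathbb Z^N+5.5\,b\,\mathcal C=\mathbb R^N$. Define
$$t_j=\frac{2eb}{1.99}\,2^{-j}\quad(0\le j<J),\qquad t_j=\frac{eb}{c_1}\,4^{(3-j)/4}\quad(j\ge J).$$
Since $4e/1.99<5.47$, there is an absolute constant $J$ for which $\sum t_j\le5.5\,b$. Put $C_0=4^J\max(C_1,2)$.

We construct spaces $V_0=\mathbb R^N\supseteq V_1\supseteq\cdots$, each of the form $V_S$, with $\dim V_j\le4^{-j}N$. Given $V_j\ne0$, apply Theorem IV.1 to the lattice $P_{V_j}\mathbb Z^N$, the body $t_jP_{V_j}\mathcal C$, and the group of shifts. Set $V_{j+1}=V_j\cap E^\perp$, and write $V_{j+1}=V_S$ and $m=m(S)$.

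Suppose that $m>4^{-j-1}N$. By the definition of $\rho(b)$, we have $H(S)\rho(b)^{d(S)}\ge b^{-m}$. Part (b) of Theorem IV.1 therefore gives
$$\frac{t_j}b\Big(\frac{\operatorname{vol}(P_{V_S}\mathcal C)}{\rho(b)^{d(S)}}\Big)^{1/m}\le\frac{e\,4^{-j}N}m.$$
If $j<J$, then $m\ge C_1d$, and Lemma V.1 gives $t_j\le\frac{eb}{1.99}4^{-j}(N/m)^{1/2}<t_j$. If $j\ge J$, it gives $t_j\le\frac{eb}{c_1}4^{-j}(N/m)^{3/4}<t_j$. Both are impossible, so $m\le4^{-j-1}N$.

The construction reaches the zero space after finitely many steps. Part (a) of Theorem IV.1 and descending induction now give
$$V_j=P_{V_j}\Big(\mathbb Z^N+\Big(\sum_{i\ge j}t_i\Big)\mathcal C\Big).$$
The case $j=0$ completes the proof. ∎

Theorems III.1 and V.2 involve the same arithmetic quantity, with $5K\sqrt{N/m(S)}$ in one and $b$ in the other. It remains to estimate this quantity for harmonic frames.

## VI. The optimal exponent for harmonic frames

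By Lemma II.3, $2\log H(S)$ is the weight of a cut in a graph on the divisors of $N$. We bound all such cuts by changing one prime at a time, as in the canonical path method [19]. The two Mertens factors that appeared in Theorem III.2 then cancel again.

**Lemma VI.1.** *Let $d<N$ be even and let $F=H_N^d$. For every $S$,*
$$H(S)\,(20/11)^{m(S)}\ge\exp\big(\kappa N\,d(S)/d\big).$$

*Proof:* For $t\ge2$, put
$$\Theta(t)=\prod_{p<t}\Big(1-\frac1p\Big)^{-1},\qquad\omega(t)=\max\Big\{\frac12,\ \frac{e^{-\gamma}}{1+(\log t)^{-2}}\Big\}.$$
Rosser and Schoenfeld [20, (3.30)] proved that $\Theta(t)<e^\gamma(\log t)(1+(\log t)^{-2})$. Thus $\omega(t)\Theta(t)\le\log t$ wherever $\omega(t)>1/2$, that is, for $t>t_0=17.3\ldots$. The same inequality holds at $t=2,3,5,7,11,13,17$, where $\Theta$ takes the values $1,2,3,\frac{15}4,\frac{35}8,\frac{77}{16},\frac{1001}{192}$. Substituting $u=\log t$, we also get
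$$\omega(2)+\int_2^\infty\Theta\,d\omega\le\frac12+\int_{\log t_0}^\infty\frac{2\,du}{1+u^2}=\frac12+2\arctan\sqrt{2e^{-\gamma}-1}<1.18.\tag{11}$$

Let $X=\gcd(j,N)$ and $Y=\gcd(k,N)$, where $j$ and $k$ are independent and uniform on $\{1,\dots,d/2\}$ and $\{1,\dots,N\}$. Then $\Pr(h\mid X)\le1/h$ for every $h$.

The law of $Y$ is $\nu(g)=\varphi(N/g)/N$. Under $\nu$, the exponents of different primes are independent. For $p^a\mid N$, the probability $\nu_p(a)$ that $p$ has exponent $a$ satisfies
$$\nu_p(a)\ge(1-1/p)\,p^{-a},\qquad\text{with equality if }p^{a+1}\mid N.\tag{12}$$

Let $Z_t$ be the divisor of $N$ that takes its exponents from $X$ at primes below $t$, and from $Y$ at all other primes. Put $f(t)=\Pr(Z_t\in S)$. Then $f(2)=m(S)/N$, and $f(t)=d(S)/d$ for $t>N$. The bound on $\Pr(h\mid X)$ and (12) give $\Pr(Z_t=g)\le\Theta(t)\nu(g)$. Hence
$$f(t)\le\Theta(t)\,m(S)/N.\tag{13}$$

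Next we bound the jump of $f$ at a prime $p$. Let $(g,g')\in\partial_pS$, and let $a<a'$ be the exponents of $p$ in $g$ and $g'$. The same estimates give
$$\Pr(Z_p=g',\ Z_{p+}=g)\le p^{-a}\,\Theta(p)\nu(g'),$$
$$\Pr(Z_p=g,\ Z_{p+}=g')\le\frac{p^{-a'}\nu_p(a)}{\nu_p(a')}\,\Theta(p)\nu(g').$$
By (12), each right side is at most $\Theta(p)\nu(g')$. Only one of these two transitions enters $S$. Therefore
$$f(p+)-f(p)\le\Theta(p)\sum_{(g,g')\in\partial_pS}\nu(g').\tag{14}$$

Integration by parts gives
$$e^{-\gamma}\frac{d(S)}d=\omega(2)f(2)+\int_2^\infty f\,d\omega+\sum_p\omega(p)\big(f(p+)-f(p)\big).$$
By (11) and (13), the first two terms total at most $1.18\,m(S)/N$. By (14), the inequality $\omega(p)\Theta(p)\le\log p$, and Lemma II.3, the sum is at most $2\log H(S)/N$. Since $1.18<2\log(20/11)$, the lemma follows. ∎

**Theorem VI.2.** *Let $d$ be even, $N\ge C_0d$, and $B\ge1$. Suppose that the coefficients of $x$ with respect to $H_N^d$ satisfy $\max|x_n|<(K+\frac12-10B)\delta$. Then there is $q\in(\mathcal A_K^\delta)^N$ with*
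$$\|x-\widetilde x\|\le10B\,\delta\sqrt d\;B^{-\varphi(N)/d}\,e^{-\kappa N/d}.$$

*Proof:* Apply Theorem V.2 with $b=20B/11$. Then $|x_n-q_n|\le10B\delta$, so $|q_n|<(K+\frac12)\delta$ and $q_n\in\mathcal A_K^\delta$.

Since $\varphi(N/g)\ge\varphi(N)/g$ and $d(S)/d\le\sum_{g\in S}1/g$, we have $m(S)\ge\varphi(N)d(S)/d$. Together with Lemma VI.1, this gives $\rho(b)\le B^{-\varphi(N)/d}e^{-\kappa N/d}$. ∎

**Theorem VI.3.** *Let $d$ be even, $K\ge10$, and $0<r<(K-19/2)\delta$. Then*
$$\liminf_{N\to\infty}\frac dN\log\frac1{\mathcal E_N}=\frac{e^{-\gamma}}2,\tag{15}$$
*whereas*
$$\frac{e^{-\gamma}}2+\log\frac{K+\frac12-r/\delta}{10}\ \le\ \limsup_{N\to\infty}\frac dN\log\frac1{\mathcal E_N}\ \le\ \log2K.\tag{16}$$
*The lower estimate in (16) holds along the primes. In particular, the limit does not exist.*

*Proof:* Theorem III.2 and Theorem VI.2 with $B=1$ give (15). For prime $N$ we have $\varphi(N)=N-1$, and Theorem VI.2 applies whenever $1\le B<(K+\frac12-r/\delta)/10$. This gives the lower estimate in (16). The upper estimate is (2). ∎

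For example, let $r=K\delta/2$ and $K\ge20$. Large prime frame sizes then lose fewer than five of the $\log_2(2K)$ bits in each coefficient. Frame sizes divisible by a large factorial lose all but about $0.405$ of them.

Formula (15) also holds for the root mean square error when $x$ is uniform on the ball. Indeed, the planar projection of $x$ used in Theorem III.2 has bounded density, so its mean squared distance to any $\mathcal N$ points is at least $c_dr^2/\mathcal N$.

**Corollary VI.4 (Roots of unity).** *For every $K\ge10$,*
$$\inf_{N\ge3}|\Gamma(H_N^2)|^{1/N}=\exp(e^{-\gamma}/2)=1.324\ldots.$$

*Proof:* For $d=2$, the space $V_S$ in the proof of Theorem III.2 contains $W$. Thus $|\Gamma(H_N^2)|\le\mathcal N(S)$, and (4) shows that the infimum is at most $e^\kappa$.

Conversely, the $tN$th roots of unity are $t$ rotated copies of the $N$th roots, so $|\Gamma(H_{tN}^2)|\le|\Gamma(H_N^2)|^t$. For large $t$, Theorem VI.2 and a comparison of areas give $|\Gamma(H_{tN}^2)|\ge c\,e^{\kappa tN}$, with $c>0$ absolute. Take $t$th roots and let $t\to\infty$. ∎

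## VII. Conclusion

For harmonic frames in even dimension, with canonical reconstruction, at least twenty levels, and signals in the range of Theorem VI.3, the best error exponent valid for all large frame sizes is $e^{-\gamma}/2$. A larger alphabet improves the exponent at prime frame sizes but leaves this constant unchanged.

Two questions remain. The first is whether (15) holds for $K\le9$, where we have proved only the inequality "$\le$". The second is whether an efficient algorithm can attain the exponent, since the proof of Theorem IV.1 does not provide one.

## Appendix I. Valuations and integrability

Let $T$ be a complex algebraic torus and let $x\in T$. A *valuation at $x$* means here the following data:

- a proper birational map $Y\to T$ with $Y$ smooth;
- local coordinates $y$ centered at a point over $x$, in which the Jacobian is a unit times $\prod y_j^{a_j-1}$;
- weights $\xi_j\ge0$.

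Put $A(v)=\sum a_j\xi_j$. Let $v(s)$ be the least value of $\langle\xi,\alpha\rangle$ over the monomials $y^\alpha$ in the expansion of $s$.

Let $s_1,\dots,s_D$ be nonzero Laurent polynomials. Consider functions $\psi$ formed from the $\log|s_i|^2$ by nonnegative linear combinations and maxima. Define $v(\psi)$ by replacing $\log|s_i|^2$ with $v(s_i)$ and maxima with minima. By Hironaka's theorem there is a *log resolution* $Y$, on which the Jacobian and every $s_i$ are locally units times monomials. A general reference for what follows is [21].

**(A1) Valuative criterion.** *The function $e^{-\psi}$ is integrable near $x$ if and only if $v(\psi)<A(v)$ for every nonzero $v$ at $x$. It suffices to test the monomial charts of one log resolution.*

This is the standard change of variables to logarithmic coordinates on $Y$.

**(A2) Skoda's lemma.** *The function $|s|^{-2c}$ is integrable near $x$ if $c\operatorname{ord}_x(s)<1$. Hence $v(s)\le\operatorname{ord}_x(s)A(v)$.*

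**(A3) Duality.** *For $\lambda\ge0$, the infimum defining $\mu_x(s,\lambda)$ is attained when it is finite, and*
$$\mu_x(s,\lambda)=\sup\Big\{\sum w_i\lambda_i:\ w\ge0,\ \prod|s_i|^{-2w_i}\text{ is integrable near }x\Big\}.$$

*Proof:* We may assume $\lambda\ne0$. Let $\psi=\max_{\lambda_i>0}\lambda_i^{-1}\log|s_i|^2$. By (A1), $\mu_x$ is the supremum of the $c$ for which $e^{-c\psi}$ is integrable near $x$. It can therefore be computed on one resolution, by finitely many linear programs, and so it is attained. The inequality "$\ge$" also follows from (A1).

For the reverse inequality, monotonicity and homogeneity allow us to take $\lambda$ rational. Choose an integer $b>0$ such that $b/\lambda_i$ is an integer whenever $\lambda_i>0$, and let $\mathfrak a_i=(s_i^{b/\lambda_i})$ for those $i$. The summation formula for multiplier ideals, due to Mustață and Takagi and stated in this form in [22], is
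$$\mathcal J\Big(\big(\textstyle\sum_i\mathfrak a_i\big)^c\Big)=\displaystyle\sum_{c_i\ge0,\ \sum c_i=c}\mathcal J\Big(\prod_i\mathfrak a_i^{c_i}\Big).$$
If $bc<\mu_x$, then the left side is trivial at $x$, and hence so is one term on the right. The numbers $w_i=bc_i/\lambda_i$ are then admissible, and $\sum w_i\lambda_i=bc$. ∎

**(A4) Semicontinuity.** *For nonzero $s_i$ in a fixed finite dimensional space, $\mu_x(s,\lambda)$ is lower semicontinuous in $(s,\lambda)$.*

This follows from (A3) and the theorem of Demailly and Kollár [23]. That theorem states that $\sup\{c:e^{-c\psi}\text{ is integrable near }x\}$ is lower semicontinuous on plurisubharmonic functions in the $L^1_{\rm loc}$ topology.

**(A5) Hörmander's theorem.** *Let $\psi'$ be the sum of a plurisubharmonic function and a smooth strictly plurisubharmonic function on $T$. Let $f$ be a compactly supported $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\psi'}<\infty$, where the integral uses Haar measure. Then $\bar\partial g=f$ has a solution with $\int|g|^2e^{-\psi'}<\infty$.*
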